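# Bootstrap Coverage and the Choice of Scale in Nonlinear Panel Data Models with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric bootstrap intervals tend to over-cover in nonlinear panels with interactive fixed effects. A proposed remedy is to compute them on a scale that makes the bootstrap distribution symmetric. We ask which scale gives the correct coverage. We derive the leading coverage error for every smooth monotone transformation and find that skewness does not enter it. The correct scale is the one on which two successive bootstrap steps have twice the variance of one step. For a small coefficient on a randomized regressor in a logit model, this scale is the fourth root. We also construct confidence limits with coverage error $O((NT)^{-3/4+\epsilon})$, instead of $O((NT)^{-1/2})$, from two model fits per bootstrap draw. The results rest on an Edgeworth expansion for the maximum likelihood estimator that allows for binary outcomes.

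## 1 Introduction

When $N$ and $T$ grow at the same rate, the maximum likelihood estimator (MLE) in a nonlinear panel with interactive fixed effects has a bias of the same order as its standard deviation (Chen, Fernández-Val and Weidner, 2021). Xu, Miao, Dhaene and Beyhum (2026) show that the parametric bootstrap reproduces this bias and gives asymptotically valid intervals. In their simulations, however, nominal 95% intervals cover about 98% of the time. They attribute this to skewness and recommend a Box–Cox or Yeo–Johnson transformation, tuned to make the bootstrap distribution symmetric.

First-order theory cannot assess this recommendation, because all smooth transformations are first-order equivalent. This paper determines which transformation should be used. Write $n=\sqrt{NT}$.

Our first result gives the $1/n$ term in the coverage probability on any scale. The skewness of the MLE has this order, but the bootstrap already accounts for it. The error comes instead from evaluating the bias and the standard deviation at estimated parameters. A transformation affects two-sided coverage through the product of its curvature and the incidental parameter bias.

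Second, the error can be read from the bootstrap itself. Draw $\hat\beta^*$ from the fitted model, and then $\hat\beta^{**}$ from the model fitted to the bootstrap sample. For the equal-tailed interval on the scale $\varphi$, with normal critical value $x$,

$$
\text{coverage}-\text{nominal level}\approx x\phi(x)\left\{\frac{\operatorname{Var}^*\varphi(\hat\beta^{**})}{\operatorname{Var}^*\varphi(\hat\beta^{*})}-2\right\},
$$

where $\phi$ is the standard normal density. Setting the variance ratio to two therefore removes the leading error.

Third, we evaluate the error for a randomized regressor with a small coefficient. In the logit model, the error of the Box–Cox interval with exponent $\lambda$ is proportional to $4\lambda-1$, whatever the effects, the other regressors and the number of factors. The symmetrizing exponent is close to one in this case and leaves almost all of the error in place.

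Finally, when the bias is zero, the error can persist although no transformation changes it. We give corrected limits that cover this case too. They are second-order accurate in each tail and require neither a bias formula nor a standard error.

**Related literature**

Kim and Sun (2016) and Higgins and Jochmans (2024) establish first-order validity of the parametric bootstrap with one-way effects. The latter also report over-coverage and suggest iterating the bootstrap. The closest higher-order analysis is that of Bellio, Kosmidis, Salvan and Sartori (2023), for independent strata. They assume an Edgeworth expansion and obtain an $O(1/n)$ error bound when the two dimensions are comparable. Gao, Peng and Yan (2024) derive Edgeworth expansions for panel sums, with applications to linear models. We prove the expansion for a nonlinear estimator with effects in both dimensions, identify the $1/n$ coverage term, and remove it. Zhao and Candès (2022) document a related inflation of bootstrap variability in high-dimensional logistic regression.

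With a fixed number of parameters, transformations of bootstrap intervals are studied by Efron (1987), Tibshirani (1988) and Hall (1992). It is known there that basic bootstrap limits benefit from variance stabilization, and that the leading errors of the two tails cancel (Hall, 1988). Incidental parameters destroy this cancellation and lead to a different criterion.

Using one second-level sample per draw is the idea of the fast double bootstrap (Davidson and MacKinnon, 2007). Chang and Hall (2015) show that this design improves bias correction, but that its standard use for intervals does not improve the order of coverage error. That use involves only the marginal laws of the two levels, whereas ours also involves their cross-moments. Davidson and Monticini (2023) exploit dependence between the levels in a different way. He, Lam and Yan (2026) obtain inexpensive higher-order intervals for conventional smooth statistics by studentization.

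## 2 Methodology

### 2.1 Model setup

Index the $n^2$ cells by $j=(i,t)$. The regressors and effects are held fixed. The outcomes $Y_j$ are independent, with density

$$
f(y\mid z_j)=\exp\{y\eta(z_j)-\psi(z_j)\},\qquad z_j=z_j(\theta)=X_j^\top\beta+\alpha_i^\top\gamma_t,
$$

with respect to a fixed measure. Here $\beta\in\mathbb R^{d_x}$, and $\alpha$ and $\gamma$ are $d_f\times N$ and $d_f\times T$ matrices with $d_f$ known. The parameter $\theta=(\beta,\alpha,\gamma)$ has true value $\theta_0$, and $\beta_0$ does not vary with $n$.

The MLE $\hat\theta$ is a global maximizer of the loglikelihood $\mathcal L$ over $\Theta=\mathcal B\times\mathcal A^N\times\mathcal G^T$. The parameter of interest is $\beta_1$, and we write $Z=n(\hat\beta_1-\beta_1)$.

### 2.2 Bias and variance of the estimator

Let $\mu(z)$ be the mean of $f(\cdot\mid z)$. Set $w=\mu'\eta'$, $\nu=\mu''/\mu'$ and $\rho=w'/w$. We regard these functions as arrays by evaluating them at the $z_j$. Products of arrays are entrywise, and $\langle a\rangle=n^{-2}\sum_ja_j$.

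Let $J=\partial z/\partial\theta^\top$ and $W=\operatorname{diag}(w_j)$. Let $\Sigma$ be the Moore–Penrose inverse of $J^\top WJ$, and let $\iota$ be the unit vector for $\beta_1$. Define

$$
\zeta=\Sigma\iota/\Sigma_{11},\qquad \tilde X=J\zeta,
$$

$$
h_{it}=n\gamma_t^\top\Big(\sum_sw_{is}\gamma_s\gamma_s^\top\Big)^{-1}\gamma_t+n\alpha_i^\top\Big(\sum_lw_{lt}\alpha_l\alpha_l^\top\Big)^{-1}\alpha_i .
$$

Thus $\zeta$ is the least favorable direction, and $\tilde X$ is the weighted least-squares residual of the first regressor $X_1$ on the other columns of $J$. To first order, $Z$ is normal with variance $\sigma^2$ and mean $b$, where

$$
\sigma^2=n^2\Sigma_{11}=\langle w\tilde X^2\rangle^{-1},\qquad b=-\tfrac12\sigma^2\langle w\nu h\tilde X\rangle .
$$

The approximate bias of $\hat\theta$ is $m=-\Sigma J^\top W(\nu h)/(2n)$. For a smooth function $g(\theta)$, put

$$
\mathcal Dg=n\nabla g^\top m+\tfrac n2\operatorname{tr}(\Sigma\nabla^2g),\qquad \dot g=\nabla g^\top\zeta .
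$$

The first quantity measures the bias of $g(\hat\theta)$. The second is the slope in a regression of $g(\hat\theta)$ on $\hat\beta_1$. The coverage error depends on the polynomial

$$
p(x)=p_0+p_1x+p_2x^2,\qquad p_0=\mathcal Db,\quad p_1=\mathcal D\sigma+\sigma\dot b,\quad p_2=\sigma\dot\sigma .
$$

### 2.3 Bootstrap inference

Let $\hat\theta^*$ be the MLE from a sample generated at $\hat\theta$, and let $\hat\theta^{**}$ be the MLE from a sample generated at $\hat\theta^*$. Write

$$
Z^*=n(\hat\beta_1^*-\hat\beta_1),\qquad Z^{**}=n(\hat\beta_1^{**}-\hat\beta_1^*).
$$

Starred probabilities and moments condition on the original sample only. Let $\hat q(u)$ be the conditional $u$-quantile of $Z^*$.

We call $\varphi$ admissible if it is continuous and strictly increasing and, near $\beta_{01}$, has a positive derivative and a Lipschitz second derivative. Its curvature is $\tau=\varphi''(\beta_{01})/\varphi'(\beta_{01})$. The lower confidence limit of Xu et al. (2026) at level $u$ is

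$$
L_\varphi(u)=\varphi^{-1}\{2\varphi(\hat\beta_1)-\varphi(\hat\beta_1+\hat q(u)/n)\}.
$$

For $u>1/2$, their interval $I_\varphi=[L_\varphi(u),L_\varphi(1-u)]$ has nominal level $2u-1$.

The Box–Cox and Yeo–Johnson families $\varphi_\lambda$ have curvatures

$$
\tau(\lambda)=(\lambda-1)/\beta_{01}\qquad\text{and}\qquad\tau(\lambda)=(\lambda-1)/(1+|\beta_{01}|),
$$

respectively. For Box–Cox we take $\beta_{01}>0$ and continue $\varphi_\lambda$ linearly to the left of a fixed point in $(0,\beta_{01})$.

Fix a compact range for $\lambda$, such as $[-2,2]$. Xu et al. use the value $\hat\lambda_S$ that minimizes the absolute bootstrap skewness of $\varphi_\lambda(\hat\beta_1^*)$. We propose instead

$$
\hat\lambda_R\in\arg\min_\lambda|R_{\varphi_\lambda}-2|,\qquad R_\varphi=\frac{\operatorname{Var}^*\varphi(\hat\beta_1^{**})}{\operatorname{Var}^*\varphi(\hat\beta_1^*)} .
$$

## 3 Asymptotic theory

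We let $T/N$ converge to a positive finite limit. This section concerns the exact bootstrap distribution, and Section 4 allows for simulation error. Constants $c,C>0$ do not depend on $n$.

**Assumption 1 (Parameter space).** The regressors are uniformly bounded. The sets $\mathcal B,\mathcal A,\mathcal G$ are fixed and compact, and $\Theta$ contains a sup-norm ball of fixed radius around $\theta_0$.

**Assumption 2 (Likelihood).** The exponential family is nondegenerate. The function $\eta$ is real analytic, takes values in the interior of the natural parameter space, and satisfies $\eta'>0$. On compact sets of $z$, $-\partial_z^2\log f(y\mid z)$ is bounded below by a positive constant, uniformly over $y$ in the support.

This covers the logit, probit and Poisson models, and the Gaussian model with known variance.

**Assumption 3 (Strong factors).** The eigenvalues of $\alpha_0\alpha_0^\top/N$ and $\gamma_0\gamma_0^\top/T$ are at least $c$.

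Let $\mathcal M_\alpha$ project off the row space of $\alpha$, and let $X\cdot v$ be the $N\times T$ matrix with entries $X_{it}^\top v$.

**Assumption 4 (Non-collinearity).** For every $v\in\mathbb R^{d_x}$ and every $d_f\times T$ matrix $\gamma$, $\|\mathcal M_{\alpha_0}(X\cdot v)\mathcal M_\gamma\|_F\ge cn|v|$.

Assumptions 3 and 4 are standard in the first-order theory. A second-order expansion also requires that the efficient score not be concentrated on a lattice.

**Assumption 5 (Non-lattice score).** At $\theta_0$, the functions $\chi_j(v)=\mathbb E\exp(\mathrm iv\eta'_j\tilde X_jY_j)$ satisfy $\langle1-|\chi(v)|^2\rangle\ge c$ for $1\le v\le n^{1/2}$.

In the logit, probit and Poisson models, Lemma B.7 shows that this holds with probability approaching one if the first regressor has independent entries with bounded densities.

We write $A\prec a_n$, or $A=O_\prec(a_n)$, if $\mathbb P(|A|>n^\epsilon a_n)=O(n^{-D})$ for all $\epsilon,D>0$. For nonrandom $A$, this means $A=O(n^\epsilon a_n)$ for every $\epsilon>0$. Fix $u\in(0,1)$ and put $x=\Phi^{-1}(u)$. Population quantities are evaluated at $\theta_0$ unless stated otherwise.

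**Theorem 3.1 (Coverage on any scale).** *Suppose Assumptions 1–5 hold. Then $b,\sigma,1/\sigma,p_0,p_1,p_2$ are bounded. For every admissible $\varphi$,*

$$
\mathbb P\{\beta_{01}\ge L_\varphi(u)\}=u+\frac{\phi(x)}{n\sigma}\{p(x)+\tau(b+\sigma x)^2\}+O_\prec(n^{-3/2}),\tag{1}
$$

*and, for $u>1/2$,*

$$
\mathbb P\{\beta_{01}\in I_\varphi\}=2u-1+\frac{2x\phi(x)}{n}\Big\{\frac{p_1}{\sigma}+2\tau b\Big\}+O_\prec(n^{-3/2}).\tag{2}
$$

The skewness term of the Edgeworth expansion has cancelled from both formulas. With a fixed number of parameters, $b,p_0,p_1$ would be negligible, and so would the $1/n$ term in (2). Here that term remains. If $b\neq0$, it vanishes at every confidence level for exactly one curvature,

$$
\tau_R=-p_1/(2\sigma b).
$$

The next theorem shows that the variance ratio finds this curvature.

**Theorem 3.2 (Variance ratio).** *Suppose Assumptions 1–5 hold.*

*(i) For every admissible $\varphi$,*

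$$
\mathbb P\{\beta_{01}\in I_\varphi\}=2u-1+x\phi(x)(R_\varphi-2)+O_\prec(n^{-3/2}).
$$

*(ii) Suppose $|b|\ge c$ and the solution $\lambda_R$ of $\tau(\lambda)=\tau_R$ lies in the chosen range. Then $\hat\lambda_R-\lambda_R\prec n^{-1/2}$, and the interval based on $\hat\lambda_R$ has coverage $2u-1+O_\prec(n^{-3/2})$.*

The symmetrizing rule has a different target. Let $\kappa_3(Z)$ be the third cumulant of $Z$, and put $\tau_S=-n\kappa_3(Z)/(3\sigma^4)$. This quantity is bounded.

**Corollary 1 (Symmetrization).** *Suppose Assumptions 1–5 hold and the solution $\lambda_S$ of $\tau(\lambda)=\tau_S$ lies in the chosen range. Then $\hat\lambda_S-\lambda_S\prec n^{-1/2}$, and the limits based on $\hat\lambda_S$ satisfy (1) and (2) with $\tau=\tau_S$. They differ by $O_\prec(n^{-5/2})$ from Efron's bias-corrected percentile limits*

$$
\hat\beta_1+\hat q\{\Phi(2x_0-x)\}/n,\qquad x_0=\Phi^{-1}\{\mathbb P^*(Z^*\le0)\}.
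$$

Xu et al. introduce their interval as an alternative to Efron's BCa method. To second order, it is that method with the acceleration set to zero.

We now evaluate (2) for a randomized regressor. Let $\theta^\circ$ be a parameter value with $\beta_1=0$. At $\theta^\circ$, let $\mathcal P$ be the $W$-orthogonal projection on all columns of $J$ except the first, and define

$$
M_1=\frac{\langle h\{w\nu\,\mathcal P\rho-(w\nu)'\}\rangle}{2\langle w\rangle},\qquad M_2=\frac{\langle h\{w\nu\,\mathcal P\rho-w''\}\rangle}{2\langle w\rangle}.
$$

**Theorem 3.3 (Randomized regressor).** *Consider the logit, probit or Poisson model. Let the entries of $X_1$ be i.i.d. with mean zero, bounded support and a bounded density. Let the other regressors and the effects be nonrandom. Suppose Assumptions 1–4 hold at $\theta^\circ$, with fixed constants, with probability approaching one. Let $\theta_0=\theta^\circ+\beta_{01}\iota$.*

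*(i) For fixed and sufficiently small $\beta_{01}>0$, the coverage of the Box–Cox interval, conditional on $X$, is*

$$
2u-1+\frac{x\phi(x)}n\{M_2+(4\lambda-2)M_1+O(\beta_{01})+o_p(1)\}.
$$

*The constant in $O(\beta_{01})$ does not depend on $n$ or $\beta_{01}$.*

*(ii) For $\beta_{01}=0$, the same formula holds for every admissible $\varphi$, with $M_2+2M_1+o_p(1)$ in braces.*

**Corollary 2 (Fourth root).** *In the logit case of Theorem 3.3,*

$$
M_1=M_2=M:=\frac{\langle wh\{2w-\rho(\rho-\mathcal P\rho)\}\rangle}{2\langle w\rangle}=\frac{d_f(N+T)}n+O\big(\|h\|_\infty\|z\|_\infty^2\big).\tag{3}
$$

*The leading term in braces in part (i) is $(4\lambda-1)M$. If $|M|\ge c$, then*

$$
\lambda_R=\tfrac14+O(\beta_{01})+o_p(1),\qquad\lambda_S=1+O(\beta_{01}).
$$

For indices near zero, the untransformed logit interval thus over-covers by about $3x\phi(x)d_f(1/N+1/T)$. The logarithmic interval under-covers by one third of this amount. At $\beta_{01}=0$ the over-coverage remains on every admissible scale. In the probit model, letting the indices tend to zero gives $M_2/M_1\to2-4/\pi$, so the corresponding exponent is $1/\pi$.

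Over-coverage is not universal. In the logit model, take $d_f=1$, $\alpha_i=\gamma_t=1$, and $N,T$ divisible by four. Add one control so that $z_{it}$ cycles through $a,-a,a+1,-a-1$ as $i+t$ increases. Then $h$ is constant and $\mathcal P\rho$ is a multiple of $z$. The sign of $M$ is that of $2\langle w^2\rangle-\langle w(\rho-\mathcal P\rho)^2\rangle$. These terms have exact orders $e^{-2a}$ and $e^{-a}/a^2$, so $M<0$ for a large fixed $a$.

## 4 Implementation

A transformation supplies one free constant in (1), while $p$ has three coefficients. It can therefore correct total coverage and still leave the tails unbalanced. The following procedure estimates all three coefficients.

**Algorithm 1 (Corrected confidence limits).**

1. Compute $\hat\theta$.
2. Independently for $l=1,\dots,B$, simulate at $\hat\theta$ and compute $\hat\theta_l^*$. Then simulate once at $\hat\theta_l^*$ and compute $\hat\theta_l^{**}$. Record $(Z_l^*,Z_l^{**})$.
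3. Compute the sample means $\bar Z^*,\bar Z^{**}$ and the moments
$$k_{rs}=B^{-1}\sum_l(Z_l^*-\bar Z^*)^r(Z_l^{**}-\bar Z^{**})^s.$$
Set $\bar R=(k_{20}+2k_{11}+k_{02})/k_{20}$.
4. Report $\tilde L_B(u)=\hat\beta_1-\tilde q_B/n$, where
$$
\tilde q_B=2\bar Z^*-\bar Z^{**}+\frac{4-\bar R}2\sqrt{k_{20}}\,x+\frac{k_{30}(x^2-1)-3k_{12}x^2}{6k_{20}} .
$$

**Theorem 4.1 (Accuracy in each tail).** *Suppose Assumptions 1–5 hold and $B\ge n$. Then*

$$
\mathbb P\{\beta_{01}\ge\tilde L_B(u)\}=u+O_\prec(n^{-3/2}+B^{-1}),
$$

*where the probability includes the simulation draws.*

The procedure uses $2B$ bootstrap fits and needs no condition on $b$. Taking $B=n^{1+\epsilon}$ already gives coverage error $o(1/n)$, and $B=n^{3/2}$ gives the rate stated in the abstract.

## 5 Comparison with published simulations

We have not run new simulations. As a rough check, we compare Corollary 2 with the logit results in Table 3 of Xu et al. (2026), where $N=30$ and $d_f=2$. We set $M/n=d_f(1/N+1/T)$ and write the coverage in the second-order equivalent form

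$$2\Phi\big[1.96\{1+(4\lambda-1)M/(2n)\}\big]-1.$$

No constant is fitted. The reported values are for Scenarios 1, 3 and 4, in which the regressor is independent of the effects.

| $T$ | Untransformed, predicted | Reported | Logarithm, predicted | Reported |
|---|---|---|---|---|
| 20 | 0.986 | 0.985, 0.979, 0.988 | 0.928 | 0.941, 0.957, 0.950 |
| 30 | 0.981 | 0.979, 0.981, 0.981 | 0.933 | 0.929, 0.942, 0.938 |
| 40 | 0.979 | 0.977, 0.974, 0.979 | 0.935 | 0.952, 0.938, 0.945 |

The formula matches the over-coverage closely and somewhat overstates the effect of the logarithm. The comparison is only indicative, since these designs have unbounded regressors with a factor structure and indices that are not small. The approximation does not describe Scenario 2, where the regressor loads on the effects and the transformed intervals under-cover substantially.

## 6 Conclusion

The leading coverage error of the parametric bootstrap in these models arises from estimating the bias and standard deviation of the MLE. When the bias is nonzero, a transformation can offset the two-sided error, and the variance ratio identifies that transformation. Moments of the same two bootstrap steps correct each tail separately. Our analysis is confined to slope coefficients, exponential-family outcomes, strong factors and comparable panel dimensions.

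## References

Bellio, R., Kosmidis, I., Salvan, A. and Sartori, N. (2023). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. *Statistica Sinica* 33.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Annals of Statistics* 14.

Chang, J. and Hall, P. (2015). Double-bootstrap methods that use a single double-bootstrap simulation. *Biometrika* 102.

Chen, M., Fernández-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics* 220.

Davidson, R. and MacKinnon, J. G. (2007). Improving the reliability of bootstrap tests with the fast double bootstrap. *Computational Statistics & Data Analysis* 51.

Davidson, R. and Monticini, A. (2023). An improved fast double bootstrap. Working paper.

Efron, B. (1987). Better bootstrap confidence intervals. *Journal of the American Statistical Association* 82.

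Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-ϕ Convergence*. Springer.

Gao, J., Peng, B. and Yan, Y. (2024). Higher-order expansions and inference for panel data models. *Journal of the American Statistical Association* 119.

Hall, P. (1988). Theoretical comparison of bootstrap confidence intervals. *Annals of Statistics* 16.

Hall, P. (1992). On the removal of skewness by transformation. *Journal of the Royal Statistical Society B* 54.

He, S., Lam, H. and Yan, Y. (2026). Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

Higgins, A. and Jochmans, K. (2024). Bootstrap inference for fixed-effect models. *Econometrica* 92.

Kim, M. S. and Sun, Y. (2016). Bootstrap and k-step bootstrap bias corrections for the fixed effects estimator in nonlinear panel data models. *Econometric Theory* 32.

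Tibshirani, R. (1988). Variance stabilization and the bootstrap. *Biometrika* 75.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Xu, H., Miao, W., Dhaene, G. and Beyhum, J. (2026). Bootstrap inference in nonlinear panel data models with interactive fixed effects. arXiv:2604.26826.

Zhao, Q. and Candès, E. J. (2022). An adaptively resized parametric bootstrap for inference in high-dimensional generalized linear models. arXiv:2208.08944.

# Appendix

Appendix A proves the main results from the uniform expansions of Appendix B. Appendix C contains the Edgeworth lemma, which does not use the panel structure.

Let $\Theta_0$ be a sup-norm ball of small fixed radius around $\theta_0$. We shrink it finitely many times without comment. Bounds are uniform over $\Theta_0$ and over indices. We write $G=O_L(a_n)$ if

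$$
|G(\theta)|\le Ca_n\quad\text{and}\quad|G(\theta)-G(\theta')|\le Ca_n\|\theta-\theta'\|_\infty\quad\text{on }\Theta_0.
$$

Under $\mathbb P_\theta$, the errors $e_j=Y_j-\mu(z_j)$ have uniformly bounded exponential moments near zero, and each of their moments is $O_L(1)$. Events of probability $O(n^{-D})$ for all $D$ are ignored, and statistics may be defined arbitrarily on them. They do not affect moments of $Z$, because $|Z|\le Cn$.

## A Proofs of the coverage results

Lemma B.4 gives a polynomial $F$ in the errors with $Z=F+O_\prec(n^{-3})$. It also gives a representative of the MLE with $\|\hat\theta-\theta\|_\infty\prec n^{-1/2}$. The bootstrap law does not depend on the representative.

Let $\kappa_r(\theta)$ be the cumulants of $F$. Lemma B.5 shows that

$$
\kappa_1=b+O_L(n^{-1}),\qquad\kappa_2=\sigma^2+O_L(n^{-1}),\qquad\kappa_r=O_L(n^{2-r})\quad(r\ge3).\tag{4}
$$

For a fixed linear combination $g$ of $b$ and $\sigma$, it also gives a centered linear statistic $\xi_g\prec1$ such that

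$$
g(\hat\theta)-g(\theta)=\frac{\mathcal Dg+\xi_g}n+O_\prec(n^{-3/2}),\qquad\operatorname{Cov}(F,\xi_g)=\sigma^2\dot g+O(n^{-1}).\tag{5}
$$

By Lemma B.2, $g$, $\mathcal Dg$, $\dot g$ and $1/\sigma$ are $O_L(1)$.

**Lemma A.1.** *Let $\tilde q=\hat q(u)+a/n+O_\prec(n^{-3/2})$, with $a$ bounded and nonrandom. There is a nonrandom function $\Pi$ with uniformly bounded first and second derivatives such that*

$$
\sup_y|\mathbb P(Z-\tilde q\le y)-\Pi(y)|\prec n^{-3/2},\qquad\Pi(0)=u+\frac{\phi(x)}{n\sigma}\{p(x)+a\}+O(n^{-2}).
$$

*Proof.* Put

$$q_x(\theta)=\kappa_1+\sqrt{\kappa_2}\,x+\kappa_3(x^2-1)/(6\kappa_2).$$

Applying Lemma B.6 at $\hat\theta$ and inverting the expansion gives, uniformly for bounded $x$,

$$
\hat q(u)=q_x(\hat\theta)+O_\prec(n^{-3/2}).\tag{6}
$$

Let $g=b+x\sigma$. By (4), $q_x-g=O_L(n^{-1})$, so this difference changes by $O_\prec(n^{-3/2})$ between $\theta_0$ and $\hat\theta$. Hence (5) gives

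$$
Z-\tilde q=(F-\xi_g/n)-q_x(\theta_0)-(\mathcal Dg+a)/n+O_\prec(n^{-3/2}).
$$

Apply Lemma B.6 to $F-\xi_g/n$, and let $\Pi$ be its Edgeworth approximation after the deterministic shift above.

This statistic has mean $\kappa_1$. By (5) and Lemma B.3(iii), its variance is $\kappa_2-2\sigma^2\dot g/n+O(n^{-2})$ and its third cumulant is $\kappa_3+O(n^{-2})$. Its Edgeworth approximation therefore equals $u+O(n^{-2})$ at the point $q_x(\theta_0)-x\sigma\dot g/n$. The slope there is $\phi(x)/\sigma+O(n^{-1})$. Since $\mathcal Dg+x\sigma\dot g=p(x)$, the result follows. ∎

**Proof of Theorem 3.1.** A Taylor expansion of $\varphi$ around $\hat\beta_1$, together with (4) and (6), gives

$$
n\{\hat\beta_1-L_\varphi(u)\}=\hat q(u)+\frac\tau n(b+\sigma x)^2+O_\prec(n^{-3/2}).\tag{7}
$$

Lemma A.1 yields (1), also with a strict inequality. Subtracting the formula at $-x$ from that at $x$ yields (2). ∎

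**Lemma A.2.** *Under $\mathbb P_\theta$, let $Z_1=Z$ and $Z_2=Z^*$. Their unconditional moments satisfy, up to errors $O_\prec(n^{-3/2})$,*

$$
\mathbb EZ_2-\mathbb EZ_1=p_0/n,\qquad\operatorname{Var}Z_2-\operatorname{Var}Z_1=2\sigma\mathcal D\sigma/n,
$$

$$
\operatorname{Cov}(Z_1,Z_2)=\sigma^2\dot b/n,\qquad\operatorname{Cov}\{Z_1,(Z_2-\mathbb EZ_2)^2\}=2\sigma^2p_2/n .
$$

*Every fixed joint moment is within $O_\prec(n^{-1})$ of its value for two independent $\mathcal N(b,\sigma^2)$ variables.*

*Proof.* Applying (4) at $\hat\theta$ and then (5),

$$
\mathbb E(Z_2\mid Y)=\kappa_1(\theta)+(\mathcal Db+\xi_b)/n+O_\prec(n^{-3/2}),
$$

$$
\operatorname{Var}(Z_2\mid Y)=\kappa_2(\theta)+2\sigma(\mathcal D\sigma+\xi_\sigma)/n+O_\prec(n^{-3/2}).
$$

Take expectations and covariances with $Z_1$. The squared fluctuation of $\mathbb E(Z_2\mid Y)$ is $O_\prec(n^{-2})$ and can be dropped. The last claim follows because the higher cumulants in (4) are $O(n^{-1})$ at both $\theta$ and $\hat\theta$. ∎

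**Proof of Theorem 3.2.** For $U=Z_1$ or $U=Z_1+Z_2$, with curvature evaluated at $\beta_1$,

$$
\frac{n\{\varphi(\beta_1+U/n)-\varphi(\beta_1)\}}{\varphi'(\beta_1)}=U+\frac{\tau U^2}{2n}+O_\prec(n^{-2}).\tag{8}
$$

We have $\operatorname{Cov}(U,U^2)=2\,\mathbb EU\operatorname{Var}U+\kappa_3(U)$, and $\kappa_3(U)\prec n^{-1}$ by Lemma A.2. So (8) has variance $(1+2\tau\mathbb EU/n)\operatorname{Var}U+O_\prec(n^{-2})$.

The two means are $b$ and $2b$, up to $O_\prec(n^{-1})$. Lemma A.2 also gives

$$\operatorname{Var}(Z_1+Z_2)/\operatorname{Var}Z_1=2+2p_1/(n\sigma)+O_\prec(n^{-3/2}).$$

Use these formulas at $\theta=\hat\theta$, and replace $\hat\theta$ by $\theta_0$ in their Lipschitz coefficients. This gives

$$
R_\varphi=2+\frac2n\Big\{\frac{p_1}\sigma+2\tau b\Big\}+O_\prec(n^{-3/2}),
$$

which proves (i).

This expansion and (7) are uniform in $\lambda$. Thus $n(R_{\varphi_\lambda}-2)$ is within $O_\prec(n^{-1/2})$ of $4b\{\tau(\lambda)-\tau_R\}$. The latter is affine in $\lambda$, with slope bounded away from zero, so $\hat\lambda_R-\lambda_R\prec n^{-1/2}$. Hence (7) holds for the estimated transformation with $\tau=\tau_R$, and Lemma A.1 proves (ii). ∎

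**Proof of Corollary 1.** For $U=Z_1$, the third cumulant of (8) is $\kappa_3+3\tau\sigma^4/n+O_\prec(n^{-2})$. By (4), $n\kappa_3=O_L(1)$. The preceding argument therefore gives $\hat\lambda_S-\lambda_S\prec n^{-1/2}$, and (7) with $\tau=\tau_S$.

Lemma B.6 gives $q_{x_0}(\hat\theta)\prec n^{-3/2}$ and $x_0=-b/\sigma+O_\prec(n^{-1/2})$. Since $q_x$ is quadratic in $x$, at $\hat\theta$ we have

$$
-q_{2x_0-x}=q_x-2q_{x_0}-\frac{\kappa_3}{3\kappa_2}(x-x_0)^2=q_x+\frac{\tau_S}n(b+\sigma x)^2+O_\prec(n^{-3/2}).
$$

Compare this with (7), using (6). ∎

**Proof of Theorem 3.3.** Lemma B.7 supplies Assumption 5. We work on the event where Assumptions 1–4 hold and first calculate at $\theta^\circ$. There $z$, $h$ and $\mathcal P$ are nonrandom.

Let $J^\circ$ and $\Sigma^\circ$ be the analogues of $J$ and $\Sigma$ with the first column of $J$ removed. Write

$$\zeta=(1,\zeta^\circ),\qquad\Xi=X_1-\tilde X=-J^\circ\zeta^\circ,\qquad v_X=\mathbb EX_{1j}^2.$$

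Then $\zeta^\circ=-\Sigma^\circ J^{\circ\top}WX_1$. By Lemma B.1, $\Sigma^\circ J^{\circ\top}W$ and $\mathcal P$ have entries $O(n^{-1})$ and bounded absolute row sums. Hoeffding's inequality shows that $\zeta^\circ$, $\Xi$, $b$ and $\partial_{\beta_1}h$ are entrywise $O_\prec(n^{-1/2})$. In this proof, $\simeq$ denotes equality up to that order.

*The derivative of the bias.* Differentiating $J^{\circ\top}W\tilde X=0$ in $\beta_1$ gives

$$\partial_{\beta_1}\tilde X=-\mathcal P(\rho X_1\tilde X)\simeq-v_X\mathcal P\rho.$$

Also $\sigma^{-2}\simeq v_X\langle w\rangle$. Differentiating the definition of $b$ therefore gives

$$
\dot b\simeq\partial_{\beta_1}b\simeq-\tfrac12\sigma^2v_X\langle(w\nu)'h-w\nu h\,\mathcal P\rho\rangle\simeq M_1 .
$$

*The bias of the standard deviation.* We have $\sigma^{-2}=\langle wX_1^2\rangle-\langle w\Xi^2\rangle$ and $nJm=-\frac12\mathcal P(\nu h)+b\tilde X$. By Lemma B.1 and the self-adjointness of $\mathcal P$ in the weighted inner product,

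$$
\mathcal D\langle wX_1^2\rangle\simeq\tfrac12v_X\langle w''h-w'\mathcal P(\nu h)\rangle=-v_X\langle w\rangle M_2 .
$$

We claim that $\mathcal D\langle w\Xi^2\rangle\simeq0$. Represent the trace in $\mathcal D$ as an expected second derivative in the direction $\delta=\Sigma J^\top(\eta'e)$, whose covariance is $\Sigma$. By Lemma B.2, the terms containing an undifferentiated $\Xi$ are $O_\prec(n^{-1/2})$. The remaining term is $n\mathbb E\langle w(D\Xi[\delta])^2\rangle$.

Partitioned inversion gives $\delta=(0,\delta^\circ)+\zeta\delta_1$. Here $\delta_1\prec n^{-1}$, and $\delta^\circ=\Sigma^\circ J^{\circ\top}(\eta'e)$ is entrywise $O_\prec(n^{-1/2})$ and independent of $X_1$. Differentiating $\Xi=-J^\circ\zeta^\circ$ and $J^{\circ\top}W\tilde X=0$ gives

$$
D\Xi[\delta^\circ]=-(I-\mathcal P)DJ^\circ[\delta^\circ]\zeta^\circ+J^\circ\Sigma^\circ D(J^{\circ\top}W)[\delta^\circ](X_1-\Xi).
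$$

The terms involving $\zeta^\circ$ or $\Xi$ are $O_\prec(n^{-1})$. So is the term involving $X_1$, by Hoeffding's inequality for its row, column and overall averages, conditional on $\delta^\circ$. Thus $D\Xi[\delta]\prec n^{-1}$, which proves the claim.

The chain rule now gives

$$\mathcal D\sigma=-\tfrac12\sigma^3\mathcal D(\sigma^{-2})+O(n^{-1})\simeq\sigma M_2/2.$$

*Moving to $\theta_0$.* By Lemma B.2, at $\theta_0$,

$$
p_1/\sigma=M_1+M_2/2+O(\beta_{01})+o_p(1),\qquad b=\beta_{01}M_1+O(\beta_{01}^2)+o_p(1).
$$

Substitution in (2) proves both parts. ∎

**Proof of Corollary 2.** In the logit model, $\nu=\rho$ and $w''=w(\rho^2-2w)$. This gives $M_1=M_2$ and the first expression in (3). For the second, use $\langle wh\rangle=d_f(N+T)/n$, $w=\frac14+O(z^2)$, $\rho=O(|z|)$ and

$$|\langle wh\rho(\rho-\mathcal P\rho)\rangle|\le\|h\|_\infty\langle w\rho^2\rangle.$$

Finally, $\lambda_R=1-\beta_{01}p_1/(2\sigma b)$ and $\lambda_S=1+\beta_{01}\tau_S$, where $\tau_S$ is bounded uniformly near $\theta^\circ$ by (4). ∎

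**Proof of Theorem 4.1.** Let $\tilde q_\infty$ use exact bootstrap moments in place of sample moments. By (6) and Lemma A.2 at $\hat\theta$,

$$\tilde q_\infty=\hat q(u)-p(x)/n+O_\prec(n^{-3/2}).$$

So Lemma A.1 applies to $G=Z-\tilde q_\infty$, with $\Pi(0)=u+O(n^{-2})$.

The statistic $\tilde q_B$ is a smooth function of sample moments. Conditional on $Y$, the error $\varepsilon_B=\tilde q_B-\tilde q_\infty$ is therefore a mean of $B$ i.i.d. centered variables with bounded moments, plus $O_\prec(B^{-1})$.

By Lemma A.2 and (5), their variance is $v_0^2+O_\prec(n^{-1})$. Here $v_0^2$ is the nonrandom value obtained when $Z^*$ and $Z^{**}$ are independent $\mathcal N(b,\sigma^2)$. In that case the influence function is $2(Z^*-b)-(Z^{**}-b)$ plus Hermite polynomials of degrees two and three. Hence $v_0^2\ge5\sigma^2$.

The Berry–Esseen theorem gives

$$
\mathbb P^*(\varepsilon_B\ge G)-\Phi(-\sqrt B\,G/v_0)\prec B^{-1/2}+n^{-1}.
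$$

When $|G|>n^\epsilon B^{-1/2}$, both terms on the left are within $O(n^{-2})$ of $1\{G\le0\}$. By Lemma A.1, the complementary event has probability $O(n^\epsilon B^{-1/2}+n^{-3/2+\epsilon})$. Consequently, for a standard normal variable $U$,

$$
\mathbb P(G\le\varepsilon_B)=\mathbb E\,\Pi(v_0U/\sqrt B)+O_\prec(B^{-1}+n^{-3/2}).
$$

Since $\Pi''$ is bounded, the expectation is $\Pi(0)+O(B^{-1})$. ∎

## B Uniform expansions for the panel model

### B.1 Notation

For a parameter vector $v$, let $v_j=(v_\beta,v_{\alpha_i},v_{\gamma_t})$ be the subvector belonging to cell $j=(i,t)$. This identifies $v$ with an array. For arrays, put $\|v\|_1=\langle|v|\rangle$.

For a coordinate $a$ of $\theta$, let $\omega_a\in\{1,1/N,1/T\}$ be the fraction of cells involving it. Write $a\sim a'$ if two coordinates belong to the same block, the blocks being $\beta$, each $\alpha_i$ and each $\gamma_t$. For cells $j,k$, put

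$$
\bar A_{jk}=n^{-1}1\{j\text{ and }k\text{ share a row or a column}\}+n^{-2}.
$$

The matrix $\bar A$ is symmetric, with entries $O(n^{-1})$ and bounded row sums.

We use a normalization of the kind in Chen et al. (2021). Define $V=V(\theta)$ by

$$V^\top v=\operatorname{vec}(v_\alpha\alpha^\top-\gamma v_\gamma^\top).$$

Then $JV=0$, and the eigenvalues of $V^\top V$ have exact order $n$. Put $\mathcal I=J^\top WJ+VV^\top$, and let $\mathcal H$ be the block-diagonal part of $J^\top WJ$.

### B.2 Auxiliary lemmas

The first lemma is a Lipschitz version of the Hessian approximation of Chen et al. (2021).

**Lemma B.1.** *The matrix $\mathcal I$ is invertible. Entrywise, both $K=\mathcal I^{-1}$ and $\Sigma$ equal $\mathcal H^{-1}+O_L(n^{-2})$. Moreover, $KJ^\top=\Sigma J^\top$, $K\iota=\Sigma\iota$, and $n(J\Sigma J^\top)_{jj}=h_j+O_L(n^{-1})$.*

*Proof.* Assumptions 3 and 4 extend to $\Theta_0$ with smaller constants, the latter because $\|\mathcal M_\alpha-\mathcal M_{\alpha_0}\|\le C\|\theta-\theta_0\|_\infty$.

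Write $Jv=X\cdot v_\beta+v_\alpha^\top\gamma+\alpha^\top v_\gamma$. Projecting on both sides gives $n|v_\beta|\le C|Jv|$, and hence $\|v_\alpha^\top\gamma+\alpha^\top v_\gamma\|_F\le C|Jv|$. Expanding squares, the cross terms cancel in

$$
\|v_\alpha^\top\gamma+\alpha^\top v_\gamma\|_F^2+|V^\top v|^2\ge\|v_\alpha^\top\gamma\|_F^2+\|\alpha^\top v_\gamma\|_F^2 .
$$

It follows that $\mathcal I\ge cn^2\operatorname{diag}(\omega_a)$.

The blocks of $\mathcal H$ have eigenvalues of exact order $n^2\omega_a$. The matrix $\mathcal E=\mathcal I-\mathcal H$ has entries $O_L(n^2\omega_a\omega_{a'})$, so $\mathcal H^{-1}\mathcal E$ has entries $O_L(\omega_{a'})$. In the identity

$$
K=\mathcal H^{-1}-\mathcal H^{-1}\mathcal E\mathcal H^{-1}+\mathcal H^{-1}\mathcal EK\mathcal E\mathcal H^{-1},
$$

the last two terms have entries $O(n^{-2})$. For the final term, use the lower bound on $\mathcal I$, the Cauchy–Schwarz inequality and $\sum_a\omega_a\le C$.

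Next, the identity $K(\theta)-K(\theta')=K(\theta)\{\mathcal I(\theta')-\mathcal I(\theta)\}K(\theta')$ gives

$$K_{aa'}=O_L\{n^{-2}(1+1_{a\sim a'}/\omega_a)\}.$$

Hence $K-\mathcal H^{-1}=-\mathcal H^{-1}\mathcal EK=O_L(n^{-2})$.

Finally, $\ker J$ is the range of $V$, so $\Sigma=K-V(V^\top V)^{-2}V^\top$. The remaining claims follow. ∎

Call an array-valued function $G(\theta)$ *regular* if it is uniformly bounded and, for all $k\ge1$ and $r\in\{1,\infty\}$,

$$
\|D^kG[v^1,\dots,v^k]\|_r\le C_k\|v^1\|_r\prod_{l\ge2}\|v^l\|_\infty .
$$

Scalars are treated as constant arrays.

**Lemma B.2.** *The functions $h,\zeta,\tilde X,\sigma,1/\sigma$ and $b$ are regular. A regular scalar $g$ satisfies*

$$|\partial_ag|+\sum_{a'}|\partial_{aa'}g|\le C\omega_a,$$

*and $g$, $\mathcal Dg$ and $\dot g$ are $O_L(1)$.*

*Proof.* Regularity is preserved by entrywise maps with uniformly bounded derivatives of each order, by the chain rule. It is also preserved by row, column and overall averaging, which are contractions in both norms. This covers $h$.

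The vector $v=n^2K\iota$ solves $\bar{\mathcal I}v=\iota$, where $\bar{\mathcal I}=\operatorname{diag}(n^2\omega_a)^{-1}\mathcal I$. The map $(\theta,v)\mapsto\bar{\mathcal I}(\theta)v$ is built from the operations just listed. The inverse $\bar{\mathcal I}^{-1}$ has entries $O(1_{a\sim a'}+\omega_{a'})$, so it is bounded in both norms. Repeated implicit differentiation shows that $v$ is regular.

Now $\sigma^2=v_1\ge n^2/\mathcal I_{11}\ge c$ and $\zeta=v/v_1$. This proves the first claim.

For the derivative bounds, take $v^1$ to be a coordinate vector and $v^2$ a vector of signs. One more derivative gives their Lipschitz versions. The last claim follows because the entries of $m$ and $\Sigma$ are $O_L(n^{-1})$. ∎

The terms in the expansion of the MLE are indexed by trees. Consider a fixed finite tree with $k$ marked vertices, and label each vertex by a cell. Give each labeling the product of the following factors:

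- a coefficient $O_L(\bar A_{jj'})$ for each edge with labels $j,j'$;
- a coefficient $O_L(1)$ for each vertex;
- the error $e_j$ for each marked vertex with label $j$.

A *rooted term* of degree $k$ is the sum over labelings with the label of one unmarked vertex held fixed. A *tree statistic* of degree $k$ is $n^{-1}$ times the sum over all labelings. Both names also apply to sums of boundedly many such expressions.

For a polynomial $Q$ in the errors, let $[Q]$ be the maximum over $j$ of the sum of the absolute coefficients of the monomials containing $e_j$.

**Lemma B.3.**

*(i) A rooted term of degree $k$ has mean $O_L(n^{-\lceil k/2\rceil})$ and $L^r$ norm $O(n^{-k/2})$ for every finite $r$.*

*(ii) A tree statistic $G$ of degree $k\ge1$ satisfies $[G]\le C/n$, $\|\partial_jG\|_{L^r}\le C_rn^{-(k+1)/2}$ and $G-\mathbb EG\prec n^{-(k-1)/2}$.*

*(iii) The joint cumulant of $r\ge2$ tree statistics is $O_L(n^{2-r})$. The covariance of two tree statistics whose degrees sum to at least three is $O_L(n^{-1})$.*

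*The norm bounds remain valid if the errors are multiplied by constants in $[0,1]$.*

*Proof.* (i) Order the vertices so that parents precede children. A labeling contributes to the mean only if every label on a marked vertex occurs on at least two marked vertices. Then at least $\lceil k/2\rceil$ marked vertices repeat an earlier label.

Fix one of the boundedly many patterns of repetition and sum over labels in reverse order. A free label contributes a row sum of $\bar A$, which is $O(1)$. A repeated label contributes a single entry, which is $O(n^{-1})$. Each summand is a product of boundedly many $O_L$ factors, so the same count gives the Lipschitz bound. An even power of a rooted term is again a rooted term, which gives the norm bound.

(ii) Root the tree at each marked vertex in turn, with label $j$. Summing absolute coefficients gives $[G]\le C/n$. The same construction shows that $n\partial_jG$ is a rooted term of degree $k-1$, so (i) applies.

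Burkholder's and Jensen's inequalities give, for any polynomial $Q$ and $r\ge2$,

$$
\|Q-\mathbb EQ\|_{L^r}^2\le C_r\sum_j\big\|Q-Q|_{e_j=0}\big\|_{L^r}^2 .\tag{9}
$$

Writing each difference as an integral of $e_j\partial_jG$ proves the last bound.

(iii) We use the spanning-tree argument familiar from dependency graphs; see Féray, Méliot and Nikeghbali (2016). A joint cumulant of $r$ monomials vanishes unless they are connected through shared errors. Choose $r-1$ coincidences of labels that connect them, and glue the trees at those vertices. The result is a single tree, whose absolute coefficients sum to $O(n^2)$. There are boundedly many choices, and the normalization is $n^{-r}$.

If $r=2$ and there is a third marked vertex, its label must also occur on another marked vertex. Two distinct vertices of the glued tree then share a label, which gives a further factor $O(n^{-1})$. The Lipschitz bounds follow as in (i). ∎

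### B.3 Uniform expansions

**Lemma B.4.** *There are vectors $\delta^{(k)}$ whose entries are rooted terms of degree $k$ such that, for a representative of the MLE,*

$$
\Big\|\hat\theta-\theta-\sum_{k=1}^{16}\delta^{(k)}\Big\|_\infty\prec n^{-4}.
$$

*Here $\delta^{(1)}=\Sigma J^\top(\eta'e)$ has covariance $\Sigma$, and $\mathbb E\delta^{(2)}=m+O_L(n^{-2})$. The polynomial $F=n\sum_{k\le16}\iota^\top\delta^{(k)}$ is a sum of tree statistics, and $Z=F+O_\prec(n^{-3})$.*

*Proof. Step 1: a formal solution.* For a perturbation $v$ of the subvector $\theta_j$, define

$$
s_j(v)=\eta'\{z_j(\theta_j+v)\}\nabla z_j(\theta_j+v),
$$

$$
r_j(v)=[\mu(z_j)-\mu\{z_j(\theta_j+v)\}]s_j(v)+w_j\nabla z_j\nabla z_j^\top v .
$$

Then $r_j(v)=O(|v|^2)$. The equation $\nabla\mathcal L(\theta+\delta)=VV^\top\delta$ is equivalent to

$$
\delta_j=\sum_kA_{jk}\{e_ks_k(\delta_k)+r_k(\delta_k)\},\tag{10}
$$

where $A_{jk}$ is the submatrix of $K$ for the coordinates of cells $j$ and $k$. By Lemma B.1, $A_{jk}=O_L(\bar A_{jk})$.

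Let $\delta^{(k)}$ be the homogeneous part of degree $k$ in the formal power series solution of (10). Each recursion joins terms of lower degree at their roots, possibly marks that vertex, and attaches it to a new root. So the entries of $\delta^{(k)}$ are rooted terms. The $\beta_1$ entry is the same in every cell, so summing over the root label shows that $n\iota^\top\delta^{(k)}$ is a tree statistic.

The first-order term is as stated, and its covariance is $\Sigma$ because $\operatorname{Var}e_j=\mu_j'/\eta_j'$. With $v=\delta_j^{(1)}$, the second-order part of $e_js_j+r_j$ is

$$
(e_j-\mu'_j\nabla z_j^\top v)Ds_j(0)v-\tfrac12w_j\{\nu_j(\nabla z_j^\top v)^2+v^\top\nabla^2z_jv\}\nabla z_j .
$$

The first summand has mean zero, because $\mathbb E(e_j\delta^{(1)})=\mu'_j\Sigma J_j^\top$, where $J_j$ is row $j$ of $J$. The mean of $v^\top\nabla^2z_jv$ involves only the $(\alpha_i,\gamma_t)$ block of $\Sigma$ and is $O_L(n^{-2})$. Lemma B.1 now gives the formula for $\mathbb E\delta^{(2)}$.

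*Step 2: an approximate stationary point.* Put $\tilde\delta=\sum_{k\le16}\delta^{(k)}$ and $\tilde\theta=\theta+\tilde\delta$. By Lemma B.3(i), $\|\tilde\delta\|_\infty\prec n^{-1/2}$, so $\tilde\theta\in\Theta$. By Taylor's theorem, $\tilde\delta$ solves (10) with entrywise error $O_\prec(n^{-8})$. Multiplying by $\mathcal I$ shows that

$$\varrho=\nabla\mathcal L(\tilde\theta)-VV^\top\tilde\delta$$

has Euclidean norm $O_\prec(n^{-5})$.

Let $\tilde V=V(\tilde\theta)$. Since $J(\tilde\theta)\tilde V=0$, we have $\tilde V^\top\nabla\mathcal L(\tilde\theta)=0$. The smallest singular value of $\tilde V^\top V$ is at least $cn$. Hence

$$VV^\top\tilde\delta=-V(\tilde V^\top V)^{-1}\tilde V^\top\varrho,\qquad|\nabla\mathcal L(\tilde\theta)|\prec n^{-5}.$$

*Step 3: comparison with the global maximizer.* Let

$$\hat\Lambda=\hat\alpha^\top\hat\gamma,\qquad\tilde\Lambda=\tilde\alpha^\top\tilde\gamma,\qquad\Delta=\hat\Lambda-\tilde\Lambda,\qquad H=z(\hat\theta)-z(\tilde\theta).$$

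Since $\mathcal M_{\tilde\alpha}\Delta\mathcal M_{\hat\gamma}=0$, non-collinearity gives $n|\hat\beta-\tilde\beta|+\|\Delta\|_F\le C\|H\|_F$.

Partition $\Delta$ in the singular vector bases of $\tilde\Lambda$. The nonzero singular values of $\tilde\Lambda$ form a diagonal matrix $S\ge cnI$. If $\|\Delta\|_F\le cn/2$, the rank constraint on $\hat\Lambda$ gives

$$\Delta_{22}=\Delta_{21}(S+\Delta_{11})^{-1}\Delta_{12}.$$

Otherwise, we use $\operatorname{rank}\Delta_{22}\le d_f$. In both cases the nuclear norm of $\Delta_{22}$ is at most $C\|\Delta\|_F^2/n$. The rest of $H$ equals $J(\tilde\theta)v$ for some $v$ with $|v|\le C\|H\|_F$.

Let $\tilde U$ be the $N\times T$ matrix of index scores at $\tilde\theta$. Its entries differ from $\eta'_je_j$ by $O_\prec(n^{-1/2})$, so the difference has Frobenius norm $O_\prec(n^{1/2})$. A matrix with independent centered, uniformly subexponential entries has operator norm $O_\prec(n^{1/2})$, by truncation and the matrix Bernstein inequality (Tropp, 2012). Thus $\|\tilde U\|\prec n^{1/2}$.

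Strong concavity in the index now gives

$$
c\|H\|_F^2\le\operatorname{tr}(\tilde U^\top H)\le O_\prec(n^{-5})\|H\|_F+O_\prec(n^{-1/2})\|H\|_F^2 .
$$

Therefore $\|H\|_F\prec n^{-5}$. The factorization of $\hat\Lambda$ given by $\hat\gamma=(\tilde\alpha\tilde\alpha^\top)^{-1}\tilde\alpha\hat\Lambda$ and $\hat\alpha=(\hat\gamma\hat\gamma^\top)^{-1}\hat\gamma\hat\Lambda^\top$ is the required representative. ∎

**Lemma B.5.** *Equation (4) holds. Equation (5) holds for every regular scalar $g$, with $\xi_g=n\nabla g^\top\delta^{(1)}$.*

*Proof.* The linear part of $F$ has mean zero and variance $\sigma^2$. Its quadratic part has mean $n\iota^\top m+O_L(n^{-1})=b+O_L(n^{-1})$. Parts (i) and (iii) of Lemma B.3 bound all other contributions to (4).

By regularity and Lemma B.4,

$$
g(\hat\theta)-g(\theta)=\nabla g^\top(\delta^{(1)}+\delta^{(2)})+Q+O_\prec(n^{-3/2}),\qquad Q=\tfrac12D^2g[\delta^{(1)},\delta^{(1)}].
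$$

Since $\partial_ag=O_L(\omega_a)$, each $n\nabla g^\top\delta^{(k)}$ is a tree statistic of degree $k$. Lemma B.3(ii) gives $\nabla g^\top\delta^{(2)}=\nabla g^\top m+O_\prec(n^{-3/2})$.

Lemma B.1 gives $\|\Sigma J_j^\top\|_1\le Cn^{-2}$, so $|\partial_jQ|\le Cn^{-2}\|\delta^{(1)}\|_\infty$. By (9),

$$Q=\tfrac12\operatorname{tr}(\Sigma\nabla^2g)+O_\prec(n^{-3/2}).$$

Finally, the covariance of $\xi_g$ with the linear part of $F$ is $n^2\nabla g^\top\Sigma\iota=\sigma^2\dot g$. The other parts contribute $O(n^{-1})$ by Lemma B.3(iii). ∎

**Lemma B.6.** *Fix a small $\epsilon>0$ and a regular scalar $g$. Under Assumption 5, expansion (11) below holds for $F$ and for $F-\xi_g/n$, uniformly over $\|\theta-\theta_0\|_\infty\le n^{-1/2+\epsilon}$.*

*Proof.* We check the conditions of Lemma C.1 with $a_j=\sigma^2\eta'_j\tilde X_j$. Conditions (a) and (b) follow from (4) and Lemma B.3.

For $1\le v\le Cn^{1/2-4\epsilon}$, replacing $\theta_0$ by $\theta$ changes $|\chi_j(v)|^2$ by $O(vn^{-1/2+\epsilon})=o(1)$. So the bound in Assumption 5 holds at $\theta$ over this range, with a smaller constant. Every characteristic function satisfies

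$$1-|\chi(2v)|^2\le4\{1-|\chi(v)|^2\}.$$

Iterating this inequality gives the lower bound $cv^2$ for $0<v<1$. This proves condition (c). ∎

### B.4 A sufficient condition for Assumption 5

**Lemma B.7.** *Suppose the outcomes are integer valued, with $0$ and $1$ in their support. Let the $X_{1j}$ be independent with uniformly bounded densities, and let the other regressors and the effects be nonrandom. If Assumptions 1–4 hold, with fixed constants, with probability approaching one, then so does Assumption 5.*

*Proof.* We have $1-|\chi_j(v)|^2\ge c\{1-\cos(v\eta'_j\tilde X_j)\}$. Also $\eta'_j\tilde X_j=g(X_{1j};o_j,\Xi_j)$, where

$$
g(s;o,\xi)=\eta'(\beta_{01}s+o)(s-\xi).
$$

The offsets $o_j$ are bounded and nonrandom. The array $\Xi=X_1-\tilde X$ is bounded and lies in a nonrandom linear space of dimension $O(n)$.

Each $g(\cdot;o,\xi)$ is analytic and nonconstant. By compactness, the measure of $\{|s|\le C:|\partial_sg|\le\varepsilon\}$ tends to zero with $\varepsilon$, uniformly over bounded $(o,\xi)$. For fixed $\varepsilon$, the rest of $[-C,C]$ is covered by boundedly many intervals on which $|\partial_sg|\ge\varepsilon/2$. On these intervals, the set where $vg$ is within $\varepsilon'$ of $2\pi\mathbb Z$ has measure at most $C_\varepsilon\varepsilon'$, for all $v\ge1$.

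Choosing $\varepsilon$ and then $\varepsilon'$ small gives $\mathbb E[1-\cos\{vg(X_{1j};o,\xi)\}]\ge c$. For fixed $(v,\Xi)$, Hoeffding's inequality bounds the probability that the average over cells is below $c/2$ by $\exp(-c'n^2)$.

A sup-norm net of mesh $1/n$ for $(v,\Xi)$ has $\exp\{O(n\log n)\}$ points. Moving to the nearest point changes each cosine by $O(n^{-1/2})$. A union bound completes the proof. ∎

## C An Edgeworth expansion for general polynomials

At low frequencies we use a differential equation for the characteristic function, in the manner of Tikhomirov (1980). At high frequencies we isolate a small set of observations, as is done for U-statistics by Bickel, Götze and van Zwet (1986).

**Lemma C.1.** *Let $e_1,\dots,e_{n^2}$ be independent and centered, with uniformly bounded moments of each order. Let $F$ be a polynomial of bounded degree in these variables, with cumulants $\kappa_r$. Fix $\epsilon\in(0,1/8)$. Suppose that, for some constants $a_j$:*

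*(a) $[F]\le C/n$ and $\kappa_2\ge c$;*

*(b) $\|\partial_jF-a_j/n\|_{L^r}\le C_rn^{-3/2}$ for all $j$ and finite $r$, also when the errors are multiplied by constants in $[0,1]$;*

*(c) $n^{-2}\sum_j\{1-|\mathbb E\exp(\mathrm iva_je_j)|^2\}\ge c\min(v^2,1)$ for $0<v\le n^{1/2-4\epsilon}$.*

*Then*

$$
\sup_y\Big|\mathbb P\Big(\frac{F-\kappa_1}{\sqrt{\kappa_2}}\le y\Big)-\Phi(y)+\frac{\kappa_3}{6\kappa_2^{3/2}}(y^2-1)\phi(y)\Big|\le Cn^{-3/2+4\epsilon}.\tag{11}
$$

*Proof.* We may take $\kappa_1=0$. Put

$$\chi(s)=\mathbb Ee^{\mathrm isF},\qquad\chi_0(s)=e^{-\kappa_2s^2/2}\{1+\kappa_3(\mathrm is)^3/6\}.$$

Step 1 will show that $\kappa_2$ and $n\kappa_3$ are bounded. By Esseen's smoothing inequality (Feller, 1971, XVI.3), the left side of (11) is then at most

$$
C\int_0^{s_n}|\chi(s)-\chi_0(s)|\,\frac{ds}s+\frac C{s_n},\qquad s_n=n^{3/2-4\epsilon}.
$$

*Step 1: $s\le n^{1-\epsilon}$.* For a polynomial $Q$ of bounded degree, let

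$$d_jQ=\mathbb E(Q\mid e_1,\dots,e_j)-\mathbb E(Q\mid e_1,\dots,e_{j-1}).$$

Let $F^j$ be $F$ with $e_j$ replaced by an independent copy, and let $\mathbb E'$ integrate over that copy. Since $\mathbb E(d_jQ\,e^{\mathrm isF^j})=0$,

$$
\mathbb E\{(Q-\mathbb EQ)e^{\mathrm isF}\}=\sum_j\mathbb E\big[d_jQ\,\{1-e^{\mathrm is(F^j-F)}\}e^{\mathrm isF}\big].
$$

Now $\|d_jQ\|_{L^2}\le C[Q]$ and $\|F^j-F\|_{L^r}\le C_r/n$. Taylor's theorem gives, for every fixed $\ell\ge0$,

$$
\mathbb E(Qe^{\mathrm isF})=\chi(s)\mathbb EQ+\sum_{k=1}^\ell(\mathrm is)^k\,\mathbb E(\Gamma_kQ\,e^{\mathrm isF})+O\{n^2[Q](s/n)^{\ell+1}\},\tag{12}
$$

where

$$\Gamma_kQ=-\frac1{k!}\sum_jd_jQ\;\mathbb E'(F^j-F)^k.$$

This is a polynomial of bounded degree, and

$$
|\mathbb E\Gamma_kQ|\le Cn^{2-k}[Q],\qquad[\Gamma_kQ]\le Cn^{-k}[Q].
$$

To see the second bound, expand $\Gamma_kQ$ over $j$ and over one monomial of $Q$ and $k$ monomials of $F$, all containing $e_j$. A term involving a given error must inherit it from one of these monomials. Sum first over that monomial, then over the boundedly many $j$ in it, and then over the other monomials.

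Apply (12) to $Q=F$ and then repeatedly to each new polynomial, always expanding to total order $\ell$ in $s$. A polynomial that multiplies $(\mathrm is)^k$ has $[\cdot]\le Cn^{-1-k}$. We obtain

$$
\mathbb E(Fe^{\mathrm isF})=\chi(s)\sum_{k=1}^\ell c_k(\mathrm is)^k+O\{n(s/n)^{\ell+1}\},\qquad c_k=O(n^{1-k}).
$$

Comparing Taylor coefficients at zero gives $c_k=\kappa_{k+1}/k!$.

Put $\Psi(s)=\sum_{r=2}^{\ell+1}\kappa_r(\mathrm is)^r/r!$. For large fixed $\ell$ and $s\le n^{1-\epsilon}$,

$$\chi'=\Psi'\chi+O(n^{-3}),\qquad\operatorname{Re}\Psi'(s)\le-cs.$$

Variation of constants gives $|\chi-e^\Psi|\le Csn^{-3}$. Also $|e^\Psi-\chi_0|\le Cn^{-2}(s^4+s^6)e^{-cs^2}$. This range contributes $O(n^{-2})$ to the integral.

*Step 2: $n^{1-\epsilon}\le s\le s_n$.* By (c), at least $cn^{2-2\epsilon}$ indices satisfy

$$|\mathbb E\exp(\mathrm isa_je_j/n)|\le1-cn^{-2\epsilon}.$$

Choose a set $S$ of $\lceil n^{3\epsilon}\rceil$ such indices, and write

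$$
F=F|_{e_S=0}+n^{-1}\sum_{j\in S}a_je_j+Q_S .
$$

Integrating (b) along the segment from $0$ to $e_S$ gives $\|sQ_S\|_{L^r}\le C_rn^{-\epsilon}$. For large fixed $\ell$, replacing $e^{\mathrm isQ_S}$ by its Taylor polynomial of order $\ell$ therefore changes $\chi(s)$ by $O(n^{-3})$.

That polynomial has bounded degree in the errors, and its absolute coefficients sum to at most a fixed power of $n$. Each of its monomials omits all but boundedly many of the $e_j$ with $j\in S$. The omitted variables occur only in the linear part of the exponent, and integrating them out gives a factor at most $\exp(-cn^\epsilon)$.

Hence $|\chi(s)|=O(n^{-3})$ on this range. The same bound holds for $\chi_0$, so the range contributes $O(n^{-3}\log n)$. This proves (11). ∎
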